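\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{center}\LARGE
Bayes Estimates Converge at the Parametric Rate\\
in Every Functional Bregman Divergence on $L^1$
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
\emph{A density is drawn from a prior and estimated by its posterior
mean from $n$ samples. It is shown that the error is of order $1/n$ in
probability, for every prior and for every Bregman divergence
generated by a twice continuously Fr\'echet-differentiable convex
functional on $L^1$. No regularity of the densities and no global
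bound on the curvature of the functional are assumed. The leading term
of the error is identified and a sharp bound on its asymptotic mean is
given. Convergence can be arbitrarily slow if $L^1$ is replaced by any
$L^p$ with $p>1$, or if two derivatives are replaced by one. P\'olya
tree priors serve as a case study, and their limit law is found for
all of these divergences.}

\section{Overview}
Frigyik, Srivastava, and Gupta \cite{FSG} defined the Bregman
divergence of a twice continuously Fr\'echet-differentiable convex
functional on $L^p$. Working on $L^1$, and extending the vector result
of \cite{BGW}, they proved that the posterior mean is the Bayes
estimate of a distribution whichever divergence is used. Their theorem
names the best estimate but does not say how good it is. We ask
whether the smoothness in their definition already forces a rate of
convergence.

For the usual losses there is no such rate. The posterior mean is
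consistent under its own prior \cite{Doob}, but density estimation in
$L^1$ can be arbitrarily slow \cite{Devroye}, and posterior rates are
obtained from conditions on prior mass and entropy \cite{GGV}.
Parametric rates are known for losses built from suitable families of
linear functionals. Examples are the plug-in property of \cite{BR},
the rates for predictive distributions in \cite{BCPR}, and the $1/n$
rate for squared maximum mean discrepancy (MMD)
\cite{Gretton,TSM,CA}. The closest work is that of Tsuchida and
Nielsen \cite{TN}. For generators that are radial functions of a
kernel mean embedding, they bound the Bregman divergence between
multiples of a squared MMD and so transfer its estimation guarantees.

In this paper we prove the $1/n$ rate for all functional Bregman
divergences on $L^1$ and all priors, and we find the leading term. The
result cannot be obtained by comparison with an MMD, or from a Taylor
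expansion in the full estimation error. Indeed, the quadratic term of
that expansion can decay arbitrarily slowly while the divergence
itself is of order $1/n$.

Section 2 gives the setting and examples. Section 3 states the main
theorem and shows that its hypotheses are needed. Section 4 treats
P\'olya trees, and Section 5 discusses what remains open. Appendix A
collects preliminary facts, Appendix B proves the finite-dimensional
lemma on which the theorem rests, and Appendix C contains the other
proofs.

\section{Functional Bregman Divergences on $L^1$}
Let $\nu$ be a Borel probability measure on $\R^d$, and let
$\norm{\cdot}$ be the norm of $L^1=L^1(\nu)$. This covers every
$\sigma$-finite reference measure, because passing to an equivalent
probability measure is an isometry of $L^1$ that preserves probability
densities.

\begin{definition}[Smooth Generator]
A smooth generator is a convex, twice continuously
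Fr\'echet-differentiable functional $\phi:L^1\to\R$. Its divergence
and its second variation at $f$ are
\[
d_\phi[f,g]=\phi[f]-\phi[g]-\delta\phi[g;f-g],
\qquad H_f[a]=\delta^2\phi[f;a,a].
\]
\end{definition}
This is the case $p=1$ of the definition in \cite{FSG}, except that we
do not need strict convexity. We write $\norm{\delta^2\phi[f]}$ for
the norm of the bilinear form $\delta^2\phi[f;\cdot,\cdot]$.

\subsection{Examples}
If $A$ is a bounded operator from $L^1$ to a Hilbert space, then
$\phi[f]=|Af|^2$ generates the squared MMD $|A(f-g)|^2$. This includes
the squared bias of \cite{FSG} and the Cram\'er distance on $[0,1]$,
whose generator is
\begin{equation}\label{cramer}
\int_0^1\Big(\int_0^x f\Big)^2dx .
\end{equation}
More generally, $\Psi(Af)$ is a smooth generator whenever $A$ is a
bounded operator into a Banach space on which $\Psi$ is convex and
$C^2$. One example is $\ln\int\exp(\int u_yf\,d\nu)\,d\mu(y)$, for a
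uniformly bounded measurable family $u_y$ and a probability measure
$\mu$. Relative entropy and total squared difference on $[0,1]$ do not
have smooth generators, and our theorem is false for them.

\subsection{Relationship to Kernel Discrepancies}
Fix a refining sequence $\mathcal P_k$ of finite partitions that
generates the Borel sets. Let $e_k(x)=1_U/\nu(U)$, where
$U\in\mathcal P_k$ is the cell containing $x$; on null cells let
$e_k(x)$ be the constant density $1$. The operator
\[
T_kf=\int e_k(x)f(x)\,d\nu(x)
\]
averages $f$ over cells. It is a contraction, $T_kf\to f$ in $L^1$,
and $T_ke_m(x)=e_k(x)$ for $m\ge k$ and almost every $x$.

Since $H_f$ is bounded and nonnegative, $H_f[a]=|A_fa|^2$ for some
bounded operator $A_f$ into a separable Hilbert space. The following
fact is classical \cite{DU}.

\begin{proposition}[Each Second Variation Is a Squared MMD]\label{kernel}
For each $f$, the vectors $A_fe_k(x)$ converge for almost every $x$ to
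a bounded function $\kappa_f(x)$, and $A_fa=\int\kappa_f\,a\,d\nu$ for
all $a\in L^1$.
\end{proposition}

For a density $f$, let $\lambda_i(f)$ be the eigenvalues of the
covariance operator of $\kappa_f(X)$, where $X$ has density $f$. Their
sum is
\begin{equation}\label{tau}
\tau(f)=\lim_{k\to\infty}\tau_k(f),\qquad
\tau_k(f)=\int H_f[e_k(x)-T_kf]\,f(x)\,d\nu(x)\le\norm{\delta^2\phi[f]}.
\end{equation}

\section{The Rate of the Bayes Estimate}
A prior $\Pi$ is any Borel probability measure on the set of densities
in $L^1$. Let $F$ have law $\Pi$, and given $F$ let $X_1,X_2,\dots$ be
independent with density $F$. The Bayes estimate is
\[
g_n=E[F\mid X_1,\dots,X_n].
\]
Let $F'=F'_n$ be a draw from the posterior, independent of $F$ given
the data. The symbols $O_P$ and $o_P$ refer to the joint law of all
these variables, including $F$. A statement holds \emph{for
$k_n\to\infty$ slowly enough} if there is a sequence $k_n^*\to\infty$
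such that it holds whenever $k_n\to\infty$ and $k_n\le k_n^*$.

\begin{theorem}[Parametric Rate for Every Prior]\label{main}
Let $\phi$ be any smooth generator and $\Pi$ any prior.
\begin{enumerate}
\item[(i)] Each of $d_\phi[F,g_n]$, $d_\phi[g_n,F]$, and
$d_\phi[F,F'_n]$ is $O_P(1/n)$.
\item[(ii)] For $k_n\to\infty$ slowly enough, both $d_\phi[F,g_n]$ and
$d_\phi[g_n,F]$ equal
\[
\tfrac12H_F[T_{k_n}(g_n-F)]+o_P(1/n).
\]
\item[(iii)] For every finite $M$,
\[
\limsup_{n\to\infty}E\min\{M,\,n\,d_\phi[F,g_n]\}\le\tfrac12E\tau(F).
\]
\end{enumerate}
\end{theorem}

By part (ii), the loss depends to leading order only on the errors in
the probabilities of coarse cells. By part (iii), every subsequential
limit law of $n\,d_\phi[F,g_n]$ has mean at most $\frac12E\tau(F)$.
Section 4 shows that this value is attained.

\subsection{Necessity of the Hypotheses}
In the next two propositions $\nu$ is Lebesgue measure on $[0,1]$.

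\begin{proposition}[Slow Rates]\label{slow}
Let $a_n>0$ tend to zero. There is a prior on densities with values in
$[\frac12,\frac32]$ for which each of the following holds with some
strictly convex $\phi$. The limits are in probability.
\begin{enumerate}
\item[(a)] $\phi$ is a continuous quadratic form on $L^p$ for every
$p>1$, and $d_\phi[F,g_n]/a_n\to\infty$.
\item[(b)] $\phi$ is once continuously Fr\'echet-differentiable on
$L^1$, and $d_\phi[F,g_n]/a_n\to\infty$.
\item[(c)] $\phi$ is a smooth generator, and
$H_F[g_n-F]/a_n\to\infty$.
\end{enumerate}
\end{proposition}

Thus $p=1$ is the only exponent for which the definition in \cite{FSG}
guarantees any rate. Part (c) shows that $T_{k_n}$ cannot be removed
from Theorem \ref{main}(ii). With $a_n=1/n$, it also gives a
divergence that no squared MMD dominates, even on nearby pairs of
densities. Domination by $|A(f-g)|^2$ would imply
$H_F[g_n-F]\le2|A(g_n-F)|^2=O_P(1/n)$.

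\begin{proposition}[No Uniform Rate]\label{nonuniform}
There are a strictly convex $C^\infty$ functional $\phi$ on $L^1$ and
a constant $c>0$ such that, for every $n$, some finitely supported
prior has $d_\phi[F,g_n]\ge c$ almost surely.
\end{proposition}

For this $\phi$ the minimax risk does not tend to zero, which
indicates where the difficulty lies. If $\delta^2\phi$ is bounded on
all densities, a routine stability argument in the style of \cite{BE}
gives the $1/n$ rate for a very fine histogram, and hence for $g_n$.
In general $\delta^2\phi$ is only locally bounded, and a very fine
histogram is at distance almost $2$ from $F$. The lemma in Appendix B
replaces the sampling noise by sparse noise of comparable variance and
small $L^1$ norm, so that only local bounds are used.

\section{Case Study: P\'olya Tree Priors}
Let $\nu$ be Lebesgue measure on $[0,1]$ and let $\mathcal P_k$ be the
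dyadic partitions. A P\'olya tree divides the mass of each cell of
$\mathcal P_{j-1}$ between its halves in independent
$\mathrm{Beta}(\alpha_j,\alpha_j)$ proportions. It is a prior on
densities when $\sum_j1/\alpha_j<\infty$ \cite{Kraft}.

\begin{corollary}[Limit Law]\label{polya}
For such a prior and every smooth generator $\phi$,
\[
n\,d_\phi[F,g_n]\ \longrightarrow\ \tfrac12\sum_i\lambda_i(F)\,\gamma_i^2
\]
in distribution, where the $\gamma_i$ are independent standard normal
variables, independent of $F$.
\end{corollary}

The limit has mean $\frac12E\tau(F)$. A single prior therefore attains
the bound in Theorem \ref{main}(iii), as $M\to\infty$, for all smooth
generators at once. Gaussian limits for P\'olya tree posteriors in
weak norms are known \cite{Castillo}. The new point here is that no
continuity of the loss in such a norm is required.

\section{Further Discussion and Open Questions}
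The fast rate comes at the cost of insensitivity to fine structure.
For the prior of Proposition \ref{slow}, the proof shows that
$\norm{F-g_n}$ can be kept above a sequence that tends to zero as
slowly as we please. By Theorem \ref{main}, no smooth generator on
$L^1[0,1]$ can then satisfy a Pinsker-type inequality
$d_\phi[f,g]\ge w(\norm{f-g})$ on densities, with $w$ nondecreasing
and positive on $(0,\infty)$. Steinwart and Ziegel \cite{SZ} found
this kind of insensitivity for kernel scores.

Theorem \ref{main} concerns a density drawn from the prior. It cannot
hold at every fixed density, since a prior may miss that density
altogether. We do not know whether each smooth generator admits a
prior whose posterior mean has rate $1/n$ at every density. We also do
not know the best almost sure rate.

\section*{Appendix A: Preliminary Facts}
\noindent{\bf Local bounds.}
Since $L^1$ is separable and complete, there are compact sets $\K$ of
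densities with $\Pi(\K)$ arbitrarily close to $1$. By continuity and
compactness, for each such $\K$ and each $\omega>0$ there is an $r>0$
with
\begin{equation}\label{local}
\norm{\delta^2\phi[f+a]-\delta^2\phi[f]}\le\omega
\qquad(f\in\K,\ \norm a\le r).
\end{equation}

\noindent{\bf Consistency.}
The posterior mean of a cell probability has no larger mean squared
error than the empirical frequency. Summing over cells and applying
the Cauchy--Schwarz inequality gives
\begin{equation}\label{cells}
E\norm{T_k(g_n-F)}^2\le|\mathcal P_k|/n .
\end{equation}
Put $\rho_n=E\norm{g_n-F}$. By Jensen's inequality,
$\rho_n\le2E\norm{F-T_kF}+(|\mathcal P_k|/n)^{1/2}$ for every $k$.
Hence $\rho_n\to0$, and $E\norm{F'_n-F}\le2\rho_n\to0$.

\medskip\noindent{\bf Second differences.}
For $c,u\in L^1$ let
\[
J_c(u)=\phi[c+u]+\phi[c-u]-2\phi[c]=d_\phi[c+u,c]+d_\phi[c-u,c].
\]
The function $J_c$ is convex, even, nonnegative, and zero at $0$. We
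have
\begin{equation}\label{reverse}
d_\phi[c,c+v]\le J_{c+v}(v)=d_\phi[c+2v,c]-2d_\phi[c+v,c]\le J_c(2v).
\end{equation}
Adding the two inequalities
$\phi[c+v\pm u]\le\frac12\phi[c\pm2u]+\frac12\phi[c+2v]$ gives
$J_{c+v}(u)\le\frac12J_c(2u)+J_{c+v}(v)$. Therefore, for
$\sigma\ge1$,
\begin{equation}\label{base}
J_{c+v}(u)\le\sigma^{-1}J_{c+v}(\sigma u)
\le\sigma^{-1}\big(\tfrac12J_c(2\sigma u)+J_c(2v)\big).
\end{equation}

Let $u_n$ and $c_n$ be random elements of $L^1$. Call $u_n$
\emph{moderate at $c_n$} if $nJ_{c_n}(su_n)=O_P(1)$ for every real
$s$. Call it \emph{negligible at $c_n$} if $nJ_{c_n}(su_n)=o_P(1)$ for
every real $s$. It suffices to check $s\ge1$, and by convexity both
classes are vector spaces.

\begin{lemma}[Change of Base Point]\label{change}
If $v_n$ is moderate at $c_n$, then $c_n$ and $c_n+v_n$ have the same
moderate sequences and the same negligible sequences.
\end{lemma}
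\begin{proof}
Inequality (\ref{base}) carries moderate sequences from $c_n$ to
$c_n+v_n$. With $\sigma$ arbitrarily large, it also carries negligible
ones. In particular $-v_n$ is moderate at $c_n+v_n$, which gives the
converse.
\end{proof}

\section*{Appendix B: A Rounding Lemma}
Here $|\cdot|_1$ and $|\cdot|_\infty$ are the usual norms on $\R^n$,
and $\eps$ is uniform on $\{-1,1\}^n$.

\begin{lemma}[Rounding]\label{round}
For all $L,R,K>0$ there are $C_0$ and $n_0$ such that the following
holds for $n\ge n_0$. Let $\psi:\R^n\to[0,\infty)$ be convex and $C^2$
with $\psi(0)=0$, and suppose that $\partial_i^2\psi(x)\le L_i\le L$
whenever $|x|_1\le R$. Put
\[
\psi^*(t)=\sup_x\{t\cdot x-\psi(x)\},\qquad
\mathcal T=\{t:\psi^*(t)\le LR^2/128\}.
\]
Then there is a Borel map $\pi:\mathcal T\to\mathcal T$ with finite
range and $\pi(0)=0$ such that
\begin{gather}
|t-\pi(t)|_\infty\le C_0\big(\psi^*(t)+1/n\big)\qquad(t\in\mathcal T),
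\label{R1}\\
E\sup_{t\in\mathcal T}\{K\,\eps\cdot\pi(t)-2n\psi^*(t)\}
\le1+\frac{2K^2}{n}\sum_{i=1}^nL_i .\label{R2}
\end{gather}
\end{lemma}

It is important that the right side of (\ref{R2}) does not depend on
$R$. The left side is an offset Rademacher complexity in the sense of
\cite{LRS}. Splitting an index set in two, and comparing processes
through chaining in the supremum norm, are ideas from the theory of
Bernoulli processes \cite{Talagrand,BL}. The proof below combines a
multilevel Gibbs construction, related to that of \cite{AA}, with
Lindeberg replacement for a soft maximum, as in \cite{Chatterjee}.

\begin{proof}
Let $a=K/n$ and fix an integer $B\ge\max\{4,16K^2/R^2\}$. Fix $N\ge1$
so large that
\begin{equation}\label{N}
256KBL\ln(16N)\le N,\qquad 32KB\le N .
\end{equation}
Let $\eta_j=4^jN/n$, and let $h$ be the largest $j$ with
$\eta_j\le LR/2$. Take $n$ large enough that $n\ge B$ and $h\ge1$.

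\emph{Step 1: sparse labels.}
We give each $t\in\mathcal T$ a label $z_j(t)$ for $0\le j\le h$.
Suppose first that $\eta_j\ge4\psi^*(t)/R$. Start at $x=0$. While some
coordinate satisfies $|t_i-\partial_i\psi(x)|>\eta_j$, change the
first such coordinate by $\eta_j/L$, with the sign of
$t_i-\partial_i\psi(x)$.

A step inside the ball $|x|_1\le R$ increases $t\cdot x-\psi(x)$ by at
least $\eta_j^2/(2L)$, so there are at most $2L\psi^*(t)/\eta_j^2$
such steps. After these steps $|x|_1\le2\psi^*(t)/\eta_j\le R/2$.
Since a step has length at most $R/2$, the procedure never leaves the
ball. It stops at a point $\eta_jz_j(t)/L$, with
$z_j(t)\in\mathbb Z^n$ and
\begin{equation}\label{approx}
|t-\nabla\psi(\eta_jz_j(t)/L)|_\infty\le\eta_j .
\end{equation}

If instead $\eta_j<4\psi^*(t)/R$, let $z_j(t)$ be a symbol $*$, with
the convention $|*|_1=1$. Because $\eta_j\le LR/2$, in both cases
\begin{equation}\label{size}
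|z_j(t)|_1\le2L\psi^*(t)/\eta_j^2 .
\end{equation}
As $\eta_h>LR/8$, this forces $z_h(t)=0$ on $\mathcal T$.

\emph{Step 2: the map $\pi$.}
A node of level $j$ is a class of points of $\mathcal T$ with the same
labels $(z_j,\dots,z_h)$. The nodes form a finite tree, with root
$\mathcal T$ at level $h$ and leaves at level $0$. In each leaf $u$
choose a representative $t_u$ with
$\psi^*(t_u)\le\inf_u\psi^*+1/(2n)$, taking $t_u=0$ if $0\in u$. Set
$\pi(t)=t_u$ for $t\in u$.

The points $t$ and $\pi(t)$ have the same labels. Apply (\ref{approx})
at the lowest level whose label is not $*$. This gives
$|t-\pi(t)|_\infty\le2\max\{N/n,16\psi^*(t)/R\}$, which is (\ref{R1}).

The representatives in a node of level $j$ are within $2\eta_j$ of one
another in $|\cdot|_\infty$. This follows from (\ref{approx}) unless
$z_j=*$, in which case the node contains only one leaf.

\emph{Step 3: a nested soft maximum.}
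For $1\le j\le h$ put
\[
\beta_j=\frac{n^2}{4KBN8^j},\qquad\theta_j=\frac1{N^216^j}.
\]
For a leaf $u$, let $\Phi_u(x)=t_u\cdot x-\psi^*(t_u)$. For a node $u$
of level $j\ge1$ with children $v$, let
\[
\Phi_u=\frac1{\beta_j}\ln\sum_vw_ve^{\beta_j\Phi_v},\qquad
w_v=\theta_j^{|z_{j-1}(v)|_1}e^{-4n\theta_j}.
\]
Write $\Phi$ for the function at the root. The children of a node have
distinct labels $z_{j-1}$, and
\[
\sum_{z\in\mathbb Z^n\cup\{*\}}\theta_j^{|z|_1}
=\theta_j+\Big(\frac{1+\theta_j}{1-\theta_j}\Big)^n\le e^{4n\theta_j}.
\]
Thus $\sum_vw_v\le1$. Every leaf function is at most $\psi$, so
$\Phi\le\psi$.

In the other direction, $\Phi_u\ge\Phi_v-\beta_j^{-1}\ln(1/w_v)$. By
(\ref{size}) and (\ref{N}), the total amount subtracted along the path
to the leaf of $t$ is at most
\[
\sum_{j\ge1}2^{-j}\Big(\frac{128KBL}{N}\ln(N^216^j)\,\psi^*(t)
+\frac{16KB}{Nn}\Big)\le\psi^*(t)+\frac1{2n}.
\]
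Hence, for all $t\in\mathcal T$ and $x\in\R^n$,
\begin{equation}\label{sandwich}
\pi(t)\cdot x-2\psi^*(t)-1/n\le\Phi(x)\le\psi(x).
\end{equation}

\emph{Step 4: the Hessian of $\Phi$ varies slowly.}
Given $x$, descend from the root at random, moving from a node $u$ of
level $j$ to its child $v$ with probability
$w_ve^{\beta_j(\Phi_v(x)-\Phi_u(x))}$. Let $P_x$ be the law of the
path $u_h,\dots,u_0$, and put $\mathbf t=t_{u_0}$. Differentiation
gives
\[
\nabla\Phi_{u_j}=E_x[\mathbf t\mid u_j],\qquad
\nabla^2\Phi_{u_j}=E_x[\nabla^2\Phi_{u_{j-1}}\mid u_j]
+\beta_j\operatorname{Cov}_x(\nabla\Phi_{u_{j-1}}\mid u_j).
\]
Set $\beta_{h+1}=0$. The law of total variance and summation by parts
yield
\begin{equation}\label{hess}
y^T\nabla^2\Phi(x)y=\sum_{j=1}^h(\beta_j-\beta_{j+1})
\min_bE_x\big(\mathbf t\cdot y-b(u_j)\big)^2,
\end{equation}
where $b$ ranges over real functions on the nodes of level $j$. All
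the coefficients $\beta_j-\beta_{j+1}$ are positive.

For a fixed path, the gradient of $\ln P_x$ in $x$ is
$\sum_j\beta_j(\nabla\Phi_{u_{j-1}}-\nabla\Phi_{u_j})$. By Step 2, its
supremum norm is at most $\sum_j2\beta_j\eta_j\le1/(2aB)$. So
$|x-x'|_1\le aB$ implies $P_{x'}\le2P_x$, and then (\ref{hess}) gives
$\nabla^2\Phi(x')\preceq2\nabla^2\Phi(x)$. By Taylor's formula, every
centered random vector $Y$ with $|Y|_1\le aB$ and covariance $\Sigma$
satisfies
\begin{equation}\label{lind}
\tfrac14\operatorname{tr}(\nabla^2\Phi(x)\Sigma)\le E\Phi(x+Y)-\Phi(x)
\le\operatorname{tr}(\nabla^2\Phi(x)\Sigma).
\end{equation}

\emph{Step 5: replacement.}
Split the coordinates into $\lceil n/B\rceil\le2n/B$ blocks of size at
most $B$. For a block of size $B'$, let $\xi$ have one nonzero entry,
equal to $\pm2a\sqrt{B'}$, with a uniform sign and a uniform position
in the block. Take these vectors independent of one another and of
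$\eps$.

Both $\xi$ and the restriction of $a\eps$ to the block have
$|\cdot|_1$ norm at most $aB$. The covariance of the first is four
times that of the second. Replacing one block at a time and using
(\ref{lind}), we obtain
\[
E\Phi(a\eps)\le E\Phi\Big(\sum\xi\Big)\le E\psi\Big(\sum\xi\Big).
\]
Now $\sum|\xi|_1\le4K/\sqrt B\le R$, so the bounds on
$\partial_i^2\psi$ apply as the centered vectors $\xi$ are added one
at a time. They give $E\psi(\sum\xi)\le2a^2\sum_iL_i$. Together with
(\ref{sandwich}) at $x=a\eps$, this proves (\ref{R2}).
\end{proof}

\section*{Appendix C: Proofs}
\subsection*{C.1. Proof of Proposition \ref{kernel}}
Under $\nu$, the functions $x\mapsto A_fe_k(x)$ form a Hilbert-valued
martingale bounded by $\norm{A_f}$. They therefore converge almost
everywhere. Dominated convergence gives
$A_fa=\lim_kA_fT_ka=\int\kappa_fa\,d\nu$, as well as the limit in
(\ref{tau}). \qed

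\subsection*{C.2. A Posterior Draw}
Let $Y_1,\dots,Y_n$ be a second sample from $F$, independent of
$(X,F')$ given $F$. Let $\eps$ be a vector of uniform signs,
independent of everything else. Put $(Z_i,Z_i')=(X_i,Y_i)$ if
$\eps_i=1$ and $(Z_i,Z_i')=(Y_i,X_i)$ otherwise. This is the
supersample construction of \cite{SteZak}. The vector $\eps$ is
independent of $\mathcal G=\sigma(F,Z,Z')$. The next lemma says that
knowing $F'$ as well reveals little about any one sign.

\begin{lemma}\label{signs}
For each $i$, the variable $W_i=E[\eps_i\mid\mathcal G,F']$ satisfies
$E|W_i|\le3\rho_{n-1}$.
\end{lemma}
\begin{proof}
By symmetry take $i=n$. Use a jointly measurable version of
$(f,x)\mapsto f(x)$, such as $\limsup_kT_kf(x)$. Condition on
$X_1,\dots,X_{n-1}$, and let $\Pi'$ be the resulting posterior and $g$
its mean. With respect to $\Pi'\otimes\Pi'\otimes\nu\otimes\nu$, the
density of $(F,F',X_n,Y_n)$ is
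\[
f(x)f(y)f'(x)/g(x),
\]
taken to be zero where $g(x)=0$. Replace in turn $f(y)$ by $g(y)$,
$f(x)$ by $g(x)$, and $f'(x)$ by $g(x)$. Each replacement changes the
density by $\int\norm{f-g}\,d\Pi'(f)$ in $L^1$ norm. The result is
$g(x)g(y)$, which is symmetric in $x$ and $y$.

Generate $Y_1,\dots,Y_{n-1}$ and $\eps$ as before. The modified joint
law is unchanged if we exchange $X_n$ with $Y_n$ and reverse $\eps_n$,
and this operation fixes $(F,F',Z,Z')$. So under the modified law
$E[\eps_nb(F,F',Z,Z')]=0$ for every measurable $b$ with $|b|\le1$.
Under the true law this expectation is therefore at most
$3\rho_{n-1}$. Take $b=\operatorname{sign}W_n$.
\end{proof}

\begin{lemma}\label{draw}
The sequence $\Delta=F'_n-F$ is moderate at $F$. If $k_n\to\infty$,
then $(I-T_{k_n})\Delta$ is negligible at $F$.
\end{lemma}
\begin{proof}
By Lemma \ref{change}, it suffices to prove both claims at
$\bar F=(F+F')/2$. Fix $s\ge1$. Let $Q=sI$ for the first claim and
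$Q=s(I-T_{k_n})$ for the second, so that $\norm Q\le q:=2s$. Define
\begin{gather*}
G_\pm=\bar F\pm Q\Delta,\qquad
S_\pm=\delta\phi[G_\pm;\cdot]-\delta\phi[F;\cdot],\qquad S=S_+-S_-,\\
D=S(Q\Delta),\qquad V=2D+2J_{\bar F}(\Delta/2).
\end{gather*}
Direct expansion gives
\begin{gather*}
d_\phi[\bar F,G_+]+d_\phi[\bar F,G_-]=D-J_{\bar F}(Q\Delta),\\
d_\phi[F,G_\pm]+d_\phi[F',G_\pm]=2d_\phi[\bar F,G_\pm]+J_{\bar F}(\Delta/2).
\end{gather*}
Consequently
\begin{equation}\label{DV}
0\le J_{\bar F}(Q\Delta)\le D,\qquad d_\phi[F,G_+]+d_\phi[F,G_-]\le V .
\end{equation}
Also $V\to0$ in probability, because $\Delta\to0$ in probability.

\emph{Localization.}
Fix $\K$, $\omega$, and $r$ as in (\ref{local}), and fix $K,M>0$. Put
\[
R=\frac r{2q},\qquad
L=4q^2\Big(\omega+\max_{f\in\K}\norm{\delta^2\phi[f]}\Big),\qquad
\chi=\frac{1_{\Omega_n}}{1+nV/M},
\]
where $\Omega_n=\{F,F'\in\K,\ V\le LR^2/128\}$. Then $\chi\le1$,
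$\chi nV\le M$, and $\limsup_nP(\Omega_n^c)\le2\Pi(\K^c)$. For fixed
$n$, compactness bounds $\norm{S_\pm}$ on $\Omega_n$, so the
expectations below exist.

\emph{Symmetrization.}
Fix $m$, and define
\[
v_i=Q\big(e_m(Z_i)-e_m(Z_i')\big),\qquad
t^\pm=\big(S_\pm(v_i)\big)_{i\le n}.
\]
Note that $\eps_iv_i=Q(e_m(X_i)-e_m(Y_i))$. Exchanging $F$ and $F'$
preserves the law of $(F,F',X)$, fixes $\chi$, and changes the sign of
$S$. Hence $E[\chi S(Qe_m(X_i))]=0$, and
\[
E[\chi S(Qe_m(Y_i))]=E[\chi S(QT_mF)]=-\tfrac12E[\chi S(QT_m\Delta)].
\]
Summing over $i$ gives
\begin{equation}\label{symm}
\tfrac n2E[\chi S(QT_m\Delta)]=E[\chi\,\eps\cdot(t^+-t^-)].
\end{equation}

\emph{Rounding.}
Condition on $\mathcal G$, with $F\in\K$. By (\ref{local}), Lemma
\ref{round} applies for $n\ge n_0$ to
\[
\psi(x)=d_\phi\Big[F+\sum_ix_iv_i,\,F\Big],\qquad
L_i=H_F[v_i]+4q^2\omega .
\]
The concave functional $u\mapsto S_\pm(u)-d_\phi[F+u,F]$ is maximized
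over $L^1$ at $u=G_\pm-F$, where its value is $d_\phi[F,G_\pm]$. So
(\ref{DV}) gives $\psi^*(t^+)+\psi^*(t^-)\le V$. In particular
$t^\pm\in\mathcal T$ on $\Omega_n$.

The supremum in (\ref{R2}) is nonnegative, because $\pi(0)=0$.
Applying (\ref{R2}) to $\eps$ and to $-\eps$ therefore gives
\[
E\big[\chi\,\eps\cdot(\pi(t^+)-\pi(t^-))\mid\mathcal G\big]
\le\frac2K\big(E[\chi nV\mid\mathcal G]+1\big)+\frac{4K}n\sum_iL_i .
\]
Given $\mathcal G$, the remainders $\chi(t^\pm-\pi(t^\pm))$ are
functions of $F'$. By (\ref{R1}), their coordinates are at most
$C_0(M+1)/n$ in absolute value. Each remainder thus contributes at
most $C_0(M+1)n^{-1}\sum_iE[|W_i|\mid\mathcal G]$.

The resulting bound on $E[\chi\,\eps\cdot(t^+-t^-)\mid\mathcal G]$
does not involve $\pi$, so no measurable choice of $\pi$ is needed.
Integrate it, use Lemma \ref{signs}, and let $m\to\infty$ in
(\ref{symm}). Since $C_0$ depends only on $L,R,K$, we get
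\begin{equation}\label{master}
\tfrac12E[\chi nD]\le\frac2K\big(E[\chi nV]+1\big)+4K\ell_n
+6C_0(M+1)\rho_{n-1},
\end{equation}
where $\ell_n=\limsup_mE[L_1;F\in\K]\le L$. The last term tends to
zero as $n\to\infty$.

\emph{First claim.}
Here $J_{\bar F}(\Delta/2)\le J_{\bar F}(Q\Delta)\le D$, so $V\le4D$.
With $K=32$ and $\omega=1$, (\ref{master}) gives
$\limsup_nE[\chi nV]\le2048L+1$ for every $M$. On
$\Omega_n\cap\{nV\ge M\}$ we have $\chi nV\ge M/2$. Therefore
\[
\limsup_nP(nV\ge M)\le2\Pi(\K^c)+2(2048L+1)/M .
\]
Let $M\to\infty$ and then $\Pi(\K)\to1$. This shows that $nV=O_P(1)$,
and the claim follows from (\ref{DV}).

\emph{Second claim.}
For $m\ge k_n$,
\[
E[H_F[v_1];F\in\K]\le4E\Big[1_\K(F)\int
|A_Fe_m(x)-A_Fe_{k_n}(x)|^2F(x)\,d\nu(x)\Big].
\]
By Proposition \ref{kernel} and bounded convergence, the right side
tends to zero as $n\to\infty$, uniformly in $m\ge k_n$. Thus
$\limsup_n\ell_n\le4q^2\omega$. Take $M=1$ in (\ref{master}), and use
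$nD/(1+nV)\le\frac12$ outside $\Omega_n$, to obtain
\[
\limsup_nE\frac{nD}{1+2nD+2nJ_{\bar F}(\Delta/2)}
\le\Pi(\K^c)+\frac8K+32Kq^2\omega .
\]
Let $\omega\to0$, then $K\to\infty$, then $\Pi(\K)\to1$. The left side
must be zero. Since $nJ_{\bar F}(\Delta/2)=O_P(1)$ by the first claim,
$nD=o_P(1)$. Now apply (\ref{DV}).
\end{proof}

\subsection*{C.3. The Posterior Mean}
Lemma \ref{draw} leaves out a small set of posterior draws, and these
could still move the mean. We control them by a second moment bound at
a base point that depends on only half of the data.

\begin{lemma}\label{mean}
The sequence $g_n-F$ is moderate at $F$. If $k_n\to\infty$, then
$(I-T_{k_n})(g_n-F)$ is negligible at $F$.
\end{lemma}
\begin{proof}
Using independent randomness, draw $C$ from the posterior given the
first $\lfloor n/2\rfloor$ observations. By Lemma \ref{draw}, $C-F$ is
moderate at $F$. By Lemma \ref{change}, we may replace the base point
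$F$ by $C$, both in Lemma \ref{draw} and in the present statement. Let
$Q$ and $q$ be as in the previous proof.

Given $\K$, choose $r>0$ and $\Lambda$ such that
$\norm{\delta^2\phi}\le\Lambda$ within distance $2r$ of $\K$. Let
$\Gamma$ be the event that $C$ is within distance $r$ of $\K$. Then
$\limsup_nP(\Gamma^c)\le\Pi(\K^c)$. Fix $0<\lambda\le r/(4q)$, and let
$\hat F$ be the average of $e_m(X_i)$ over the last
$n'=\lceil n/2\rceil$ observations. Since $F$ and $F'$ are
exchangeable given $(X,C)$, convexity gives
\[
E[J_C(\lambda QT_m\Delta);\Gamma]\le
E[J_C(2\lambda Q(\hat F-T_mF));\Gamma].
\]
Given $(F,C)$, the argument on the right is a sum of $n'$ independent
centered terms, each of norm at most $4\lambda q/n'$. Its partial sums
stay in the ball of radius $r$, where on $\Gamma$ the second
derivative of $J_C$ has norm at most $2\Lambda$. Adding the terms one
at a time bounds the right side by $16\Lambda q^2\lambda^2/n'$. By
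Fatou's lemma as $m\to\infty$,
\begin{equation}\label{shrunk}
E[nJ_C(\lambda Q\Delta);\Gamma]\le32\Lambda q^2\lambda^2 .
\end{equation}

Let $E'$ denote expectation given $(F,X,C)$, so that $g_n-F=E'\Delta$.
For $M>0$, put $\mathcal B=\{nJ_C(2Q\Delta)>M\}$ and
$p=E'1_{\mathcal B}$. By Jensen's inequality,
$nJ_C(2E'[Q\Delta1_{\mathcal B^c}])\le M$. If $0<p\le\lambda/2$, then
\[
J_C(2E'[Q\Delta1_{\mathcal B}])
\le\frac{2p}\lambda J_C\big(E'[\lambda Q\Delta\mid\mathcal B]\big)
\le\frac2\lambda E'J_C(\lambda Q\Delta),
\]
and the left side is zero if $p=0$. Averaging the two bounds shows
that, whenever $p\le\lambda/2$,
\[
nJ_C(Q(g_n-F))\le\frac M2+\frac n\lambda E'J_C(\lambda Q\Delta).
\]
Markov's inequality and (\ref{shrunk}) now give
\[
P\big(nJ_C(Q(g_n-F))>M\big)\le P(\Gamma^c)+\frac2\lambda P(\mathcal B)
+\frac{64\Lambda q^2\lambda}M .
\]
Lemma \ref{draw} controls $P(\mathcal B)$. For the first claim, let
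$n\to\infty$ and then $M\to\infty$. For the second, fix $M$, let
$n\to\infty$, and then let $\lambda\to0$. In both cases finish by
letting $\Pi(\K)\to1$.
\end{proof}

\subsection*{C.4. Proof of Theorem \ref{main}}
Part (i) follows from Lemmas \ref{draw} and \ref{mean}, inequality
(\ref{reverse}), and the bound $d_\phi[F+u,F]\le J_F(u)$.

For part (ii), write $h=g_n-F$ and $\psi(u)=d_\phi[F+u,F]$. For fixed
$k$, (\ref{cells}) and Taylor's formula give
\[
\sup_{|s|\le4}n\big|\psi(sT_kh)-\tfrac12s^2H_F[T_kh]\big|=o_P(1).
\]
By a diagonal argument, this remains true for $k=k_n\to\infty$ slowly
enough. Put $u=T_{k_n}h$, $w=h-u$, and $\Theta_n=\frac n2H_F[u]$. By
Lemma \ref{mean}, $w$ is negligible and $u$ is moderate at $F$. In
particular $\Theta_n=O_P(1)$.

For $0\le s\le2$ and $0<\gamma\le\frac12$, convexity gives
\begin{align*}
\psi(sh)&\le(1-\gamma)\psi\big(su/(1-\gamma)\big)+\gamma\psi(sw/\gamma),\\
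\psi\big((1-\gamma)su\big)&\le(1-\gamma)\psi(sh)
+\gamma\psi\big(-(1-\gamma)sw/\gamma\big).
\end{align*}
So up to $o_P(1)$, the quantity $p_n(s)=n\psi(sh)$ lies between
$(1-\gamma)s^2\Theta_n$ and $s^2\Theta_n/(1-\gamma)$. Since $\gamma$
is arbitrary, $p_n(s)=s^2\Theta_n+o_P(1)$. The function $p_n$ is
convex, so its difference quotients on either side of $1$ show that
$p_n'(1)=2\Theta_n+o_P(1)$. Part (ii) follows from the identities
\[
n\,d_\phi[g_n,F]=p_n(1),\qquad n\,d_\phi[F,g_n]=p_n'(1)-p_n(1).
\]

For part (iii), fix $N>0$ and let
$\zeta(f)=N/\max\{N,\norm{\delta^2\phi[f]}\}$. Then $\zeta(f)H_f$ is a
bounded continuous function of $f$. Let
$\hat F_k=n^{-1}\sum_{i\le n}e_k(X_i)$. Given the data, the form
$\zeta(g_n)H_{g_n}$ is fixed and nonnegative, and $T_kF$ has mean
$T_kg_n$. Hence
\[
nE\big[\zeta(g_n)H_{g_n}[T_kh]\big]\le
nE\big[\zeta(g_n)H_{g_n}[\hat F_k-T_kF]\big].
\]
For fixed $k$, the variables $n\norm{\hat F_k-T_kF}^2$ are bounded in
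$L^2$, and $g_n\to F$ in probability. So the right side tends to
$E[\zeta(F)\tau_k(F)]$. By (\ref{cells}),
$n\zeta(g_n)H_{g_n}[T_kh]=n\zeta(F)H_F[T_kh]+o_P(1)$. Therefore
\[
\limsup_nE\big[\zeta(F)\min\{M,\tfrac n2H_F[T_kh]\}\big]
\le\tfrac12E[\zeta(F)\tau_k(F)].
\]
As $k\to\infty$, the right side tends to $\frac12E[\zeta(F)\tau(F)]$,
by (\ref{tau}) and bounded convergence. Take $k_n\to\infty$ slowly
enough, apply part (ii), and let $N\to\infty$. \qed

\subsection*{C.5. Proof of Proposition \ref{slow}}
It suffices to construct convex functionals. Adding (\ref{cramer})
makes them strictly convex and only increases $d_\phi$ and $H_F$.

Let $r_j$ be the Rademacher functions, and write
$\hat f(j)=\int fr_j$. Choose positive integers $\ell(n)\to\infty$ so
slowly that $8^{-\ell(n)}/a_n\to\infty$. Choose disjoint finite index
sets $I_\ell$ of sizes $N_\ell\ge2$, with $N_{\ell(n)}\ge4^n$ for all
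$n$. The prior is the law of
\[
F=1+\sum_{\ell\ge1}c_\ell\,r_{j_\ell},\qquad c_\ell=2^{-\ell-1},
\]
where the $j_\ell$ are independent and uniform on $I_\ell$. The
likelihood of $n$ observations lies between $2^{-n}$ and $(3/2)^n$. So
for $\ell=\ell(n)$ and every $j\in I_\ell$,
\begin{equation}\label{post}
\hat g_n(j)/c_\ell=P(j_\ell=j\mid X_1,\dots,X_n)\le3^n/N_\ell\le(3/4)^n .
\end{equation}
In particular
$\norm{F-g_n}\ge\hat F(j_\ell)-\hat g_n(j_\ell)\ge c_\ell/4$. In each
lower bound below, $\ell=\ell(n)$.

(a) Let $\phi[f]=\sum_j\hat f(j)^2$. By Khintchine's inequality and
duality, this is a continuous quadratic form on $L^p$ for every $p>1$.
By (\ref{post}), $d_\phi[F,g_n]\ge c_\ell^2/16$.

(b) Put $b_\ell=2c_\ell^{-1}\ln N_\ell$ and
\[
s_\ell[f]=\frac1{b_\ell}\ln\Big(\frac1{N_\ell}
\sum_{j\in I_\ell}e^{b_\ell\hat f(j)}\Big).
\]
This functional is smooth and convex, with $s_\ell[0]=0$. Its
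derivative is $\delta s_\ell[g;f]=\sum_jp_g(j)\hat f(j)$, where $p_g$
is the probability vector on $I_\ell$ proportional to
$e^{b_\ell\hat g(j)}$. Thus $\norm{\delta s_\ell}\le1$ and
$\norm{\delta^2s_\ell}\le b_\ell$, and
$\phi=\sum_\ell2^{-\ell}s_\ell$ is convex and $C^1$.

The value $\sigma_\ell=s_\ell[F]$ is nonrandom and is at least
$c_\ell/2$. By convexity, $\delta s_\ell[g;g]\ge s_\ell[g]$. Therefore
\[
d_\phi[F,g_n]\ge2^{-\ell}\big(s_\ell[F]-\delta s_\ell[g_n;F]\big)
\ge2^{-\ell}c_\ell\big(\tfrac12-p_{g_n}(j_\ell)\big).
\]
This suffices, since $Ep_{g_n}(j_\ell)\le(3/4)^n$ by (\ref{post}).

(c) Choose smooth functions $\vartheta_\ell:\R\to\R$ with
\[
\vartheta_\ell(0)=0,\qquad0\le\vartheta_\ell'\le1/b_\ell,\qquad
0\le\vartheta_\ell''\le1,\qquad\vartheta_\ell''(\sigma_\ell)=1,
\]
by taking $\vartheta_\ell''$ to be a narrow bump at $\sigma_\ell$.
Each $\vartheta_\ell\circ s_\ell$ is convex, and its first and second
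derivatives have norm at most $2$. So
$\phi=\sum_\ell2^{-\ell}\vartheta_\ell\circ s_\ell$ is a smooth
generator. We have
$p_F(j_\ell)=N_\ell^2/(N_\ell^2+N_\ell-1)\ge\frac12$. For $n\ge5$,
(\ref{post}) then gives
\[
H_F[g_n-F]\ge2^{-\ell}\big(\delta s_\ell[F;F-g_n]\big)^2
\ge2^{-\ell}c_\ell^2/16 .
\]
This completes the proof. \qed

\subsection*{C.6. Proof of Proposition \ref{nonuniform}}
Let $\vartheta\ge0$ be smooth and convex and vanish exactly on
$(-\infty,\frac14]$. Put $\phi[f]=\sum_j\vartheta(\hat f(j))$. For
every $f\in L^1$ we have $\hat f(j)\to0$, so only finitely many terms
are nonzero on the ball of radius $\frac18$ about $f$. Thus $\phi$ is
convex and $C^\infty$.

Take the uniform prior on $\{1+\frac12r_j:j\le2\cdot3^n\}$. As in
(\ref{post}), $\hat g_n(j)\le\frac14$ for all $j$. Hence $\phi$ and
its derivative vanish at $g_n$, and
$d_\phi[F,g_n]=\vartheta(\frac12)$. Add (\ref{cramer}) to obtain
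strict convexity. \qed

\subsection*{C.7. Proof of Corollary \ref{polya}}
Let $U_k\subset\dots\subset U_0=[0,1]$ be nested dyadic cells, and let
$n_j$ be the number of observations in $U_j$. Every cell has positive
mass almost surely. By conjugacy,
\[
\int_{U_k}g_n=\prod_{j=1}^k\frac{\alpha_j+n_j}{2\alpha_j+n_{j-1}}
=\frac{n_k}n+O_P(1/n).
\]
Apply the multinomial central limit theorem given $F$. For fixed $k$,
it shows that $nH_F[T_k(g_n-F)]$ converges in distribution to
$|G_k|^2$, where given $F$ the vector $G_k$ is centered Gaussian with
the covariance of $A_Fe_k(X_1)$.

By Proposition \ref{kernel}, $A_Fe_k(X_1)\to\kappa_F(X_1)$ in
conditional mean square. Realize all the $G_k$ as integrals against
one white noise on $L^2(F\,d\nu)$. They then converge in conditional
mean square to a centered Gaussian vector with the covariance of
$\kappa_F(X_1)$. The squared norm of this vector has the law of
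$\sum_i\lambda_i(F)\gamma_i^2$. Take $k_n\to\infty$ slowly enough and
apply Theorem \ref{main}(ii). \qed

\end{document}
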